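# On Optimal Source Power Estimation by Vector-Beamforming in Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector-beamformer estimates the covariance of one source from $J$ time samples of $n$ sensors, without using the lead fields of the other sources. Zhang and Liu (2015) proved consistency of a thresholded vector-beamformer when $J\gg n^4\log n$ and the separation between lead fields diverges. We first show, under weaker moment and mixing conditions, that their sampling requirement can be reduced to $J\gg n^2\log n$. We then find the best possible rate. Assume that the noise is Gaussian and white with known variance, that the total source power is bounded, and that the interference has rank at most a fixed $r\ge1$ and separation at least $a\in(0,n]$ from the target. For independent Gaussian samples and all large $n$ and $J$, the minimax error among methods that know only the target lead field is of order

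$$\min\Big\{1,\ J^{-1/2}\Big[1+(\sqrt n/a)^{2r/(2r+1)}+n^{(r-1)/(2r-1)}/a\Big]\Big\}.$$

Whenever this is below one, it is attained by a minimum variance beamformer built on a few virtual channels. That beamformer needs neither $a$ nor $r$, only a fixed upper bound on $r$. Its error bound extends to non-Gaussian, temporally dependent sources under a condition on their sample moments.

**Keywords:** MEG neuroimaging, vector-beamforming, minimax rate, source cancellation, Krylov subspace

## 1. Introduction

In magnetoencephalography (MEG), each sensor records a mixture of the fields generated by all active regions of the brain. The usual model for the readings of $n$ sensors is

$$\mathbf Y(t)=\sum_{k=1}^qH_k\mathbf m_k(t)+\varepsilon(t),\qquad 1\le t\le J. \tag{1.1}$$

Here $H_k$ is an $n\times3$ lead field matrix, the time-course $\mathbf m_k(t)$ has covariance $\Sigma_k$, and the noise has covariance $\sigma_0^2I_n$. For a location $x$, we want to estimate $\Sigma_x$ and the source power $\operatorname{tr}\Sigma_x$. Both are zero if $x$ is inactive. We call a method *local* if the only lead field it uses is $H_x$. The main example is the linearly constrained minimum variance (LCMV) beamformer of Van Veen et al. (1997). It substitutes an estimate of the sensor covariance $C$ into $[H_x^TC^{-1}H_x]^{-1}$.

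The other sources enter through the interference covariance $\Omega_x=\sum_{k\ne x}H_k\Sigma_kH_k^T$. Writing $P_B$ for the orthogonal projector onto the column space $\operatorname{col}(B)$, define its *rank* and its *separation* from $x$ by

$$r_x=\operatorname{rank}\Omega_x,\qquad a_x=\lambda_{\min}\big(H_x^T(I-P_{\Omega_x})H_x\big).$$

Under the normalization $H_x^TH_x=nI_3$, we have $0\le a_x\le n$.

Zhang and Liu (2015, Theorems 1 and 6) analyzed the LCMV beamformer with a thresholded sample covariance. They found it to be inconsistent at bounded separation. At diverging separation they proved consistency, with a sampling error of order $n^2\sqrt{\log(n)/J}$.

Other analyses cover different regimes. Capon and Goodman (1970) gave the law of the unregularized estimator for Gaussian samples with $J\ge n$. Mestre and Lagunas (2006) and Yang et al. (2018) studied loaded and spiked-model beamformers when $n/J$ converges, and Ollila et al. (2025) studied how to correct the bias of the power estimate. Cheng et al. (2026) obtained local asymptotic minimax bounds for the signal-to-interference-plus-noise loss of an array of fixed size. Hong et al. (2026) estimated $h^TC^{-1}h$ consistently from spectral moments when $n/J$ converges and $C$ has a bounded spectrum. To our knowledge, this literature does not determine how accurately $\Sigma_x$ can be estimated as a function of $n$, $J$, $r_x$ and $a_x$.

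We answer this question for fixed rank and Gaussian white noise of known variance. Put

$$\phi_r(n,a)=1+\Big(\frac{\sqrt n}{a}\Big)^{\frac{2r}{2r+1}}+\frac{n^{\frac{r-1}{2r-1}}}{a}. \tag{1.2}$$

Over Gaussian models with bounded power, $r_x\le r$ and $a_x\ge a$, the minimax rate for local methods is $\min\{1,\phi_r(n,a)/\sqrt J\}$. The condition $J\gg n^4\log n$ is thus replaced by the necessary and sufficient condition $J\gg\phi_r(n,a)^2$, and the separation may even tend to zero. We also give a short argument that sharpens the theorem of Zhang and Liu for their own estimator, with no Gaussian assumption.

Several ingredients come from earlier work. Separating the target channels from their complement is due to Griffiths and Jim (1982), and Krylov filters go back to Goldstein et al. (1998). Kong and Valiant (2018) estimated residual variances from unbiased moment estimates. Creating independent copies by adding Gaussian noise is a standard device (Nemirovski, 2000). Our lower bound uses the bidiagonalization of Golub and Kahan (1965), which Bloemendal and Virág (2013) applied to spiked matrices, and a conditioned second moment argument as in Perry et al. (2018). Moment matching also leads to order-dependent exponents in finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020).

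Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section 5. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\preceq$ for the semidefinite order, and $e_1$ for the first coordinate vector. A standard Gaussian matrix has independent $N(0,1)$ entries.

## 2. Methodology

### 2.1 Thresholding and loading

Let $\hat C$ be the centered sample covariance with divisor $J$. Obtain $\hat C(\tau)$ by setting to zero the entries of absolute value less than $\tau$. For a loading level $\lambda\ge0$, the thresholded beamformer is

$$\hat\Sigma_x=\big[H_x^T(\hat C(\tau)+\lambda I)^{-1}H_x\big]^{-1}.$$

### 2.2 Constructing virtual channels

For the second estimator, scale the data so that $\sigma_0=1$ and assume $H_x^TH_x=nI_3$. Choose an integer $s\ge1$ that bounds $r_x$ from above, and put

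$$n'=n-3,\qquad b=\sqrt{n/J},\qquad \ell=4s+1.$$

Let $\mathbb Y$ be the $J\times n$ data matrix. Let the columns of $H_\perp$ be an orthonormal basis of $\operatorname{col}(H_x)^\perp$.

- **Splitting step.** Set $U=\mathbb YH_x/n$ and $X=\mathbb YH_\perp$. Draw independent $J\times n'$ standard Gaussian matrices $N'_0,\dots,N'_{4s}$, with average $\bar N'$. Set $X_i=X+\sqrt\ell\,(N_i'-\bar N')$.

- **Screening step.** Call a singular value of $X_0$ large if its square exceeds $\ell\{\max(J,n')+30\sqrt{nJ}\}$. If $J\le n'$, let $P$ project onto the left singular vectors with large singular values, and let $V$ be empty, so that $VV^T=0$. If $J>n'$, let $P=0$, and let the columns of $V$ be the right singular vectors with large singular values, if there are any.

- **Moment step.** Put
$$T_i=J^{-1/2}(I-P)[U,\ X_iV],\qquad Z_i=(nJ)^{-1/4}(I-P)X_i(I-VV^T).$$
For $0\le k\le2s$, let $\hat G_k$ be the symmetric part of
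$$T_1^T(Z_1Z_2^T)(Z_3Z_4^T)\cdots(Z_{2k-1}Z_{2k}^T)\,T_2 .$$

Let $T$ and $R$ denote the means of $T_i$ and $Z_i$, $i\ge1$, given $U$, $X_0$ and the time-courses. Put $K=RR^T$. The *virtual channels* are the columns of $T,KT,\dots,K^sT$. They are not observed, but $\hat G_{j+k}$ is unbiased for the $(j,k)$ block of their Gram matrix.

### 2.3 Beamforming

For a tuning constant $A>0$, define

$$\tilde C=(\hat G_{j+k})_{0\le j,k\le s}+\frac A{\sqrt J}\,I_{s+1}\otimes\hat L,\qquad \hat L=I+\hat G_0+\hat G_1/b .$$

Let $E$ consist of the first three columns of the identity matrix of the same size. Our estimator is

$$\tilde\Sigma_x=\big[E^T\tilde C^{-1}E\big]^{-1}-I_3/n, \tag{2.3}$$

with $\tilde\Sigma_x=0$ if $\tilde C$ is not positive definite. This is a loaded LCMV beamformer with unit gain on the three target channels.

## 3. Theory

We keep the two structural conditions of Zhang and Liu (2015).

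(A1): The sources and the noise are stationary, have mean zero and are mutually uncorrelated.

(A2): $H_x^TH_x=nI_3$ at every location $x$.

Under (A1), $C=H_x\Sigma_xH_x^T+\Omega_x+\sigma_0^2I$. The matrices $\Sigma_k$ may be singular. When they are not, and $x$ is inactive, $a_x$ is the smallest eigenvalue of the matrix $n\sigma_0^2a_{xx|q}$ of Zhang and Liu. An active location is handled in the same way by sweeping it last. We need neither their coherence stability condition nor any separation among the interfering sources.

### 3.1 Beamformer analysis when the covariance is thresholded

The next two conditions follow from the exponential tail and mixing conditions in that paper.

(A3): $\mathbb EY_i(t)^8$ is bounded uniformly in $i$, $t$ and $n$.

(A4): The strong mixing coefficients $\alpha(k)$ of $(\mathbf Y(t))$ have $\sum_k\alpha(k)^{1/2}$ bounded uniformly in $n$.

**Theorem 1** *Assume (A1)–(A4). Let $\tau,\lambda\ge0$ be deterministic, with $\Delta=n(\tau+J^{-1/2})/(\sigma_0^2+\lambda)\to0$. Put*

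$$\Psi_x=\big[H_x^T\{\Omega_x+(\sigma_0^2+\lambda)I\}^{-1}H_x\big]^{-1}.$$

*There is a random variable $\vartheta=O_p(\Delta)$ such that, on the event $\vartheta<1$ and for all $x$ simultaneously,*

$$(1-\vartheta)\Psi_x\preceq\hat\Sigma_x-\Sigma_x\preceq(1+\vartheta)\Psi_x .$$

*Moreover, $\|\Psi_x\|\le(\sigma_0^2+\lambda)/a_x$ when $a_x>0$.*

**Remark 2** For $\lambda=0$, the beamformer with known $C$ returns $\Sigma_x+\Psi_x$. This identity is classical; see Ollila et al. (2025) for the scalar case. With $\tau\asymp\sqrt{\log(n)/J}$, Theorem 1 therefore replaces the condition $n^2\tau\to0$ of Zhang and Liu by $n\tau\to0$. It replaces their sampling error $O_p(n^2\tau)$ by $O_p(n\tau/a_x)$.

### 3.2 Beamformer analysis on the virtual channels

Let $M$ be the $J\times3$ matrix with rows $\mathbf m_x(t)^T$. Let $D$ be the $J\times n$ matrix with rows $(\sum_{k\ne x}H_k\mathbf m_k(t))^T$. We replace (A3) and (A4) by the following conditions.

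(A5): The vectors $\varepsilon(t)$ are independent $N(0,\sigma_0^2I_n)$ and independent of the sources. The level $\sigma_0$ is known and is scaled to one.

(A6): For a constant $\kappa$, the realized time-courses satisfy

$$\|M\|^2+\|D\|^2/n\le\kappa J,\qquad \|M^TM/J-\Sigma_x\|\le\kappa/\sqrt J,\qquad \|P_DM\|^2\le\kappa\sqrt J .$$

**Theorem 3** *Fix $s\ge1$ and $\delta\in(0,1)$. There are $A_0$ and $n_0$, depending only on $(s,\delta)$, with the following property. Assume (A1), (A2) and (A5), and let $A\ge A_0$ and $\min(n,J)\ge n_0$. Suppose that $\max(1,r_x)\le r\le s$ and $a_x\ge a>0$. Then, conditionally on time-courses satisfying (A6), with probability at least $1-\delta$,*

$$\|\tilde\Sigma_x-\Sigma_x\|\le c\,\phi_r(n,a)/\sqrt J,$$

*where $c$ depends only on $(s,\delta,\kappa,A)$.*

The exponents depend on $r$, not on $s$, so the estimator adapts to the rank. The interfering sources may be arbitrarily weak.

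**Remark 4** Take a fixed finite family of uncorrelated source processes that jointly satisfy conditions of the form (A3) and (A4). For large $\kappa$ and $J$, (A6) then holds with probability arbitrarily close to one. To see this, let $F$ be the data matrix of the whitened interfering time-courses. The covariance bound in Section 5.1 gives $F^TF/J\to I$ in probability, $F^TM=O_p(\sqrt J)$ and $M^TM/J-\Sigma_x=O_p(J^{-1/2})$. Hence $\|P_DM\|\le\|P_FM\|=O_p(1)$. The first inequality in (A6) follows from Markov's inequality.

### 3.3 A lower bound for all local methods

Fix $H_x$. Let $\mathcal P(r,a,\kappa)$ be the class of models (1.1) that satisfy (A1), (A2) and (A5), whose sources are Gaussian and independent across $k$ and $t$, and for which

$$r_x\le r,\qquad a_x\ge a,\qquad \textstyle\sum_k\operatorname{tr}\Sigma_k\le\kappa .$$

The other lead fields are unknown parameters.

**Theorem 5** *Fix $r\ge1$ and $\kappa>0$. There are $c>0$ and $n_0$, depending only on $(r,\kappa)$, such that for $\min(n,J)\ge n_0$ and $0<a\le n$, every estimator $\hat\pi$, randomized or not, satisfies*

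$$\sup_{\mathcal P(r,a,\kappa)}\mathbb P\Big(|\hat\pi-\operatorname{tr}\Sigma_x|\ge c\min\{1,\phi_r(n,a)/\sqrt J\}\Big)\ge\frac14 .$$

**Corollary 6** *Fix $r\ge1$ and $\kappa>0$. Let $n,J\to\infty$, with $a\in(0,n]$ varying arbitrarily. Over $\mathcal P(r,a,\kappa)$, the minimax rate in probability for both $\Sigma_x$ and $\operatorname{tr}\Sigma_x$ is $\min\{1,\phi_r(n,a)/\sqrt J\}$. Uniformly consistent estimation is possible if and only if $J/\phi_r(n,a)^2\to\infty$.*

Comparing the terms of (1.2) gives three regimes.

| Separation | Necessary and sufficient for consistency |
|---|---|
| $a\ge\sqrt n$ | $J\to\infty$ |
| $n^{-1/(2r-1)}\le a\le\sqrt n$ | $J\gg(n/a^2)^{2r/(2r+1)}$ |
| $a\le n^{-1/(2r-1)}$ | $J\gg n^{(2r-2)/(2r-1)}/a^2$ |

For example, take $a=1$, which falls in the inconsistent case of Zhang and Liu. The requirement is $J\gg n^{2/3}$ for interference of rank one, and $J\gg n^{6/7}$ for rank three.

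## 4. Discussion and Conclusion

In the setting of Corollary 6, the root-$J$ rate is available whenever the separation is at least of order $\sqrt n$, however many sensors there are. Below that level, the rank of the interference changes the exponent of the rate. The reason is that $r$ interfering components can be cancelled by a polynomial filter of degree $r$, whose output power involves moments up to order $2r$. The lower bound uses two models whose difference is hidden until the $2r$-th step of a bidiagonalization.

The results have several limits. Theorem 3 concerns one location at a time and needs fixed rank and Gaussian white noise of known variance. Theorem 5 allows arbitrary interfering lead fields, so a global method with a correct head model may do better. We do not claim that the condition in Theorem 1 is necessary. Finally, the estimator (2.3) is randomized, and we have neither optimized its constants nor tested it numerically.

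## 5. Proofs

For a positive definite $Q$ and a matrix $H$ of full column rank,

$$e^T[H^TQ^{-1}H]^{-1}e=\min\{w^TQw:\ H^Tw=e\}. \tag{5.4}$$

If $a_x>0$, the matrix $W_x=(I-P_{\Omega_x})H_x[H_x^T(I-P_{\Omega_x})H_x]^{-1}$ satisfies

$$H_x^TW_x=I_3,\qquad\Omega_xW_x=0,\qquad\|W_x\|^2=1/a_x. \tag{5.5}$$

We also use the Gaussian singular value bound of Davidson and Szarek (2001, Theorem II.13). For $m_1\le m_2$, all singular values of an $m_2\times m_1$ standard Gaussian matrix lie within $\sqrt{m_1}+t$ of $\sqrt{m_2}$, with probability at least $1-2e^{-t^2/2}$.

### 5.1 The thresholded beamformer

**Proof of Theorem 1.** Davydov's (1968) inequality bounds the covariance of two variables at lag $k$ by $12\alpha(k)^{1/2}$ times the product of their $L_4$ norms. By (A3) and (A4), each entry of $J^{-1}\sum_t\mathbf Y(t)\mathbf Y(t)^T$ therefore has variance $O(1/J)$. Likewise $\mathbb E|\bar{\mathbf Y}|^2=O(n/J)$. Thus $\|\hat C-C\|_F=O_p(n/\sqrt J)$. Since $\|\hat C(\tau)-\hat C\|\le n\tau$,

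$$\vartheta:=\|\hat C(\tau)-C\|/(\sigma_0^2+\lambda)=O_p(\Delta).$$

With $Q=\Omega_x+(\sigma_0^2+\lambda)I$, we have

$$H_x\Sigma_xH_x^T+(1-\vartheta)Q\preceq\hat C(\tau)+\lambda I\preceq H_x\Sigma_xH_x^T+(1+\vartheta)Q .$$

On the set $H_x^Tw=e$, the first summand contributes the constant $e^T\Sigma_xe$. The two-sided bound follows from (5.4). Taking $w=W_xe$ gives the bound on $\Psi_x$. ∎

### 5.2 The upper bound

Condition on the time-courses and drop the subscript $x$. Almost surely the rows of $D$ lie in $\operatorname{col}(\Omega)$. Hence $S=DH_\perp$ has rank at most $r$, and $DW=0$. By (5.5), $W=H/n-H_\perp\Gamma$ for some $\Gamma$ with $\|\Gamma\|^2\le1/a$. It follows that $DH/n=S\Gamma$ and

$$U=\Xi+S\Gamma,\qquad\Xi=M+n^{-1/2}N_*,\qquad X_i=S+\sqrt\ell\,N_i .$$

Here $N_*,N_0,\dots,N_{4s}$ are independent standard Gaussian matrices. Indeed, $H^TH_\perp=0$, and corresponding entries of $X_i$ and $X_j$ have covariance $1+\ell(\delta_{ij}-1/\ell)=\ell\delta_{ij}$. The conditional means in Section 2.2 are

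$$T=J^{-1/2}(I-P)[U,\ SV],\qquad R=(nJ)^{-1/4}(I-P)S(I-VV^T).$$

Put $G_k=T^TK^kT$ and $L=I+G_0+G_1/b$, and write $L[v]=v^TLv$. Note that $bJ=\sqrt{nJ}$ and $b\ge J^{-1/2}$. We need two lemmas.

**Lemma 7** *Let $m_1=\min(J,n')\ge r$. With probability at least $1-4e^{-m_1/2}$, the matrices $P$ and $V$ have rank at most $r$, $\|K\|\le112\ell$, and $|SVv|^2\ge\sqrt{nJ}\,|v|^2$ for all $v$.*

**Proof.** Suppose $J>n'$. With the stated probability, the singular value bound gives $\|N_0^TN_0-JI\|\le8\sqrt{nJ}$ and $\|P_SN_0\|^2\le9m_1\le9\sqrt{nJ}$. For a unit vector $z$,

$$|2\sqrt\ell\,(Sz)^TN_0z|\le\tfrac12|Sz|^2+2\ell\|P_SN_0\|^2 .$$

Therefore

$$\big|\,|X_0z|^2-\ell J-|Sz|^2\big|\le\tfrac12|Sz|^2+26\ell\sqrt{nJ}.$$

For $z\perp\operatorname{col}(V)$ this gives $|Sz|^2\le112\ell\sqrt{nJ}$. For $z\in\operatorname{col}(V)$ it gives $\frac32|Sz|^2\ge4\ell\sqrt{nJ}$, which also forces $\operatorname{rank}V\le r$. If $J\le n'$, apply the same argument to $X_0^T$. ∎

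**Lemma 8** *Condition on $(U,X_0)$, and suppose the conclusions of Lemma 7 hold. For $k\le2s$ and all $v,v'$,*

$$\mathbb E\{v^T(\hat G_k-G_k)v'\}^2\le c(s)\,L[v]\,L[v']/J .$$

**Proof.** Here $\lesssim$ hides constants depending on $s$, and refers to $\preceq$ for matrices. It suffices to treat the product before symmetrization. The matrices $T_1,T_2,Z_1,\dots,Z_{4s}$ are independent, because $N_iV$ is independent of $N_i(I-VV^T)$. For random vectors $g$ and $h$ independent of $Z_i$,

$$\operatorname{cov}(Z_i^Tg)\preceq R^T\operatorname{cov}(g)R+\frac{\ell\,\mathbb E|g|^2}{bJ}I_{n'},\qquad
\operatorname{cov}(Z_ih)\preceq R\operatorname{cov}(h)R^T+\frac{\ell\,\mathbb E|h|^2}{bJ}I_J. \tag{5.6}$$

Put $Q=I_J+K/b$ and $\omega=L[v']$. Then $\operatorname{tr}Q\lesssim J$. Let $g_0=T_2v'$, and obtain $g_{j+1}$ by applying the next factor $Z_{2i-1}Z_{2i}^T$ to $g_j$. Then $\mathbb Eg_j=K^jTv'$. We claim that

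$$\operatorname{cov}(g_j)\lesssim\omega Q/J,\quad\text{and hence}\quad\mathbb E|g_j|^2\lesssim\omega .$$

This holds for $j=0$, since $\operatorname{cov}(g_0)\preceq\ell|v'|^2I/J$. Assume it for $j$, and put $h=Z_{2i}^Tg_j$. By (5.6),

$$\operatorname{cov}(h)\lesssim\omega\{R^TR/J+I_{n'}/(bJ)\}.$$

The trace of this bound is $\lesssim\omega b$. Also $|\mathbb Eh|^2\lesssim v'^TG_1v'\le\omega b$. The second half of (5.6) now gives

$$\operatorname{cov}(g_{j+1})\lesssim\omega(K^2+K/b+I)/J\lesssim\omega Q/J,$$

which proves the claim. Finally,

$$\operatorname{var}(v^TT_1^Tg_k)\le(Tv)^T\operatorname{cov}(g_k)Tv+\ell|v|^2\,\mathbb E|g_k|^2/J\lesssim\omega L[v]/J .\qquad∎$$

**Proof of Theorem 3.** Now $\lesssim$ hides constants depending on $(s,\delta,\kappa,A)$. We intersect the event of Lemma 7 with one event from each of Steps 1 and 2. The constants are chosen so that each removes probability at most $\delta/3$.

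*Step 1: the loading dominates the estimation error.* Apply Lemma 8 to an $L$-orthonormal basis, which has at most $s+3$ elements. By Markov's inequality, for some $c_1=c_1(s,\delta)$,

$$\|L^{-1/2}(\hat G_k-G_k)L^{-1/2}\|\le c_1/\sqrt J\qquad(0\le k\le2s).$$

Hence $\pm(\hat L-L)\preceq c_1(J^{-1/2}+n^{-1/2})L\preceq L/2$ when $n_0$ is large. For $w=(w_0,\dots,w_s)$, define the output and the cost of $w$ by

$$\mathcal O(w)=\sum_kK^kTw_k,\qquad\mathcal C(w)=\sum_kL[w_k].$$

Since $|\mathcal O(w)|^2=\sum_{j,k}w_j^TG_{j+k}w_k$, the choice $A_0=4(s+1)c_1$ gives

$$|\mathcal O(w)|^2+\frac A{4\sqrt J}\,\mathcal C(w)\le w^T\tilde Cw\le|\mathcal O(w)|^2+\frac{2A}{\sqrt J}\,\mathcal C(w). \tag{5.7}$$

In particular, $\tilde C$ is positive definite.

*Step 2: the target is not cancelled.* Let $\Pi$ project onto $\operatorname{col}(S)+\operatorname{col}(P)$. The law of $X_0$ is invariant under left multiplication by orthogonal matrices that fix $\operatorname{col}(S)$ pointwise. So $\mathbb E[(\Pi-P_S)1\{\operatorname{rank}P\le r\}]$ is a multiple of $I-P_S$. Taking traces shows that the multiple is at most $r/(J-r)$.

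Consequently $\|(\Pi-P_S)M\|_F^2$ has bounded expectation on $\{\operatorname{rank}P\le r\}$. The same is true of $\|\Pi N_*\|_F^2$, by independence. Also $\|P_SM\|\le\|P_DM\|$. Condition (A6) and the inequalities of Markov and Chebyshev give an event on which

$$\|\Pi\Xi\|^2/J\lesssim J^{-1/2},\qquad\|\Xi^T\Xi/J-\Sigma-I_3/n\|\lesssim J^{-1/2}. \tag{5.8}$$

Fix a unit vector $e\in\mathbb R^3$ and put $\xi=\Xi e/\sqrt J$. Since $\operatorname{col}(K)\subset\operatorname{col}(\Pi)$, every $w$ with $E^Tw=e$ satisfies

$$(I-\Pi)\mathcal O(w)=(I-\Pi)\xi. \tag{5.9}$$

By (5.4), (5.7) and (5.8), it follows that $e^T(\Sigma-\tilde\Sigma)e\lesssim J^{-1/2}$.

*Step 3: the interference can be cancelled at low cost.* We show that for each $\eta\in(0,1]$ there is a $w$ with $E^Tw=e$ and

$$|\Pi\mathcal O(w)|\le|\Pi\xi|+\sqrt{\eta b/a},\qquad\mathcal C(w)\lesssim\eta^{-2r}+\eta^{2-2r}/a. \tag{5.10}$$

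Put $v^*=(e,-V^T\Gamma e)$ and $\gamma=\sqrt b\,\Gamma e$. Then

$$y:=Tv^*=(I-P)\xi+R\gamma,\qquad|\gamma|^2\le b/a,\qquad|\Pi\xi|^2\lesssim b .$$

Given a matrix $\bar R$, let $\bar K=\bar R\bar R^T$ and

$$p(t)=\sum_kp_kt^k=\prod_{\lambda_i>\eta}(1-t/\lambda_i),$$

where the $\lambda_i$ are the eigenvalues of $\bar K$. Then

$$p_0=1,\qquad\|p(\bar K)\|\le1,\qquad\|p(\bar K)\bar R\|^2\le\eta,\qquad\sum_k|p_k|=\prod_{\lambda_i>\eta}(1+1/\lambda_i). \tag{5.11}$$

*Case 1: $V$ is empty.* Take $\bar R=R$ and $w_k=p_kv^*$. Then $\mathcal O(w)=p(K)y$. As $\Pi$ commutes with $K$ and $P$, (5.11) gives the first half of (5.10).

For the cost, $|y|^2\le\|U\|^2/J\lesssim1$ by (A6) and (5.8). Also $|R^Ty|^2\lesssim b+\|K\|^2b/a$. Hence $L[v^*]\lesssim1+\|K\|^2/a$. If $\|K\|\le\eta$, then $p=1$ and $\mathcal C(w)\lesssim1+1/a$. Otherwise $\sum|p_k|\lesssim\|K\|^{-1}\eta^{1-r}$, so $\mathcal C(w)\lesssim\eta^{2-2r}(\|K\|^{-2}+1/a)$. Either bound implies the second half of (5.10).

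*Case 2: $V$ is not empty.* Now $P=0$ and $b\le2$. Put $\Pi_1=P_{SV}$ and take $\bar R=(I-\Pi_1)R$. By Lemma 7, $\operatorname{col}(SV)$ is a nonzero subspace of $\operatorname{col}(S)$. So $\bar R$ has rank at most $r-1$, and $\sum|p_k|\lesssim\eta^{1-r}$.

Let $z_k=\bar K^k(I-\Pi_1)y$, so that $z_{k+1}=(I-\Pi_1)Kz_k$. By induction,

$$z_k=K^ky-\sum_{j=0}^kK^{k-j}h_j,\qquad h_0=\Pi_1y,\quad h_j=\Pi_1Kz_{j-1}\ \ (j\ge1).$$

We have $|h_j|^2\lesssim|\Pi y|^2\lesssim b(1+1/a)$. By Lemma 7, $h_j=T(0,v_j)$ for some $v_j$ with $|v_j|^2\le|h_j|^2/b$. Thus $L[(0,v_j)]\lesssim|h_j|^2/b\lesssim1+1/a$. Similarly,

$$L[v^*]\lesssim|v^*|^2+|y|^2+|\Pi y|^2/b\lesssim1+1/a .$$

It follows that $z_k=\mathcal O(w^{(k)})$ for some $w^{(k)}$ with $\mathcal C(w^{(k)})\lesssim1+1/a$. Moreover $E^Tw^{(0)}=e$, and $E^Tw^{(k)}=0$ for $k\ge1$. The vector $w=\sum_kp_kw^{(k)}$ has cost $\lesssim\eta^{2-2r}(1+1/a)$ and output $p(\bar K)\{(I-\Pi_1)\xi+\bar R\gamma\}$. Together with (5.11), this proves (5.10).

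*Step 4: choice of $\eta$.* Combining (5.4) with (5.7)–(5.10) gives

$$e^T(\tilde\Sigma-\Sigma)e\lesssim J^{-1/2}\big(\eta\sqrt n/a+\eta^{-2r}+\eta^{2-2r}/a\big).$$

Take

$$\eta=\min\Big\{1,\ \max\big\{(a/\sqrt n)^{1/(2r+1)},\ n^{-1/(4r-2)}\big\}\Big\}.$$

Each of the three terms in parentheses is then at most $\phi_r(n,a)$. The events used do not depend on $e$, so this bound and Step 2 prove the theorem. ∎

### 5.3 The lower bound

In this subsection, $\lesssim$ hides constants depending on $(r,\kappa)$, and TV denotes total variation distance. For $g\in\mathbb R^r$ and $B\in\mathbb R^{r\times r}$, let $\mu_{m,d}(g,B)$ be the law of the $m\times d$ matrix

$$(e_1g^T+FB)\Lambda^T+N .$$

Here $F$, $\Lambda$ and $N$ are independent standard Gaussian matrices of sizes $m\times r$, $d\times r$ and $m\times d$. Let $\mu^0_{m,d}(g,B)$ be the law obtained by setting the first row of $F$ to zero.

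**Lemma 9** *Suppose $\|B\|^2\le\beta$.*

*(i) $\mathrm{TV}\big(\mu_{m,d}(g,B),\mu^0_{m,d}(g,B)\big)^2\lesssim d\beta|g|^2+md\beta^2$.*

*(ii) Under $\mu^0_{m,d}(g,B)$, the first row $y^T$ satisfies $y\sim N(0,(1+|g|^2)I_d)$. Delete this row, transpose, and multiply on the left by an orthogonal matrix, depending only on $y$, that maps $y$ to $|y|e_1$. Given $y$, the result has law $\mu_{d,m-1}(g',B')$, where*

$$g'=\frac{|y|\,Bg}{1+|g|^2},\qquad B'=(I+gg^T)^{-1/2}B^T .$$

*(iii) For each $\delta>0$ there is $\zeta=\zeta(r,\delta)>0$ with the following property. If $\sqrt d\,|g|^2\le\zeta$ and $\sqrt{md}\,\beta\le\zeta$, then $\mu^0_{m,d}(g,B)$ is within $\delta$ of the standard Gaussian law in total variation.*

**Proof.** (i) Let $f^T$ be the first row of $F$. Put $\Theta=e_1g^T+FB$ and $\Theta_0=\Theta-e_1f^TB$. Given $F$, the $d$ columns are independent centered Gaussian vectors, with covariance $Q=I+\Theta\Theta^T$ under one law and $Q_0=I+\Theta_0\Theta_0^T$ under the other. The symmetrized Kullback–Leibler divergence per column is

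$$\tfrac12\operatorname{tr}\{(Q-Q_0)Q^{-1}(Q-Q_0)Q_0^{-1}\}\le\tfrac12\|Q-Q_0\|_F^2\lesssim|\Theta_0B^Tf|^2+|B^Tf|^4 .$$

Its expectation is $\lesssim\beta|g|^2+m\beta^2$. Convexity and Pinsker's inequality give (i).

(ii) The vector $y$ is $\Lambda g$ plus standard Gaussian noise. Gaussian conditioning gives

$$\Lambda=\frac{yg^T}{1+|g|^2}+\tilde\Lambda(I+gg^T)^{-1/2},$$

where $\tilde\Lambda$ is standard Gaussian and independent of $y$. The transposed remainder is $\Lambda B^TF_-^T+N_-^T$, where the subscript denotes deletion of the first row. Substitute for $\Lambda$ and rotate.

(iii) Condition $(F,\Lambda)$ on the event $\|F\|_F^2\le hm$, $\|\Lambda\|_F^2\le hd$, where $h>2r$. This changes the law by at most $2r/h$ in total variation. The likelihood ratio with respect to the standard Gaussian law then has second moment

$$\mathbb E\exp\operatorname{tr}\{(gg^T+B^T\Phi_1B)\Phi_2\},\qquad\Phi_1=F^TF',\quad\Phi_2=\Lambda'^T\Lambda,$$

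where $(F',\Lambda')$ is an independent conditioned copy. The exponent is at most

$$\zeta\big(1+\|\Phi_1\|_F/\sqrt m\big)\|\Phi_2\|_F/\sqrt d\le\zeta\big(1+\|\Phi_1\|_F^2/m+\|\Phi_2\|_F^2/d\big).$$

Remove the conditioning on the primed copy, at the price of a factor $(1-2r/h)^{-1}$. Given $(F,\Lambda)$, the matrices $\Phi_1/\sqrt m$ and $\Phi_2/\sqrt d$ are then independent centered Gaussian vectors in $\mathbb R^{r^2}$, with covariances at most $hI$. So the second moment is at most $e^\zeta(1-2\zeta h)^{-r^2}(1-2r/h)^{-1}$. This is arbitrarily close to one if we take $h$ large and then $\zeta$ small. ∎

**Proof of Theorem 5.** If $a>\sqrt n$, then $\phi_r\le3$. Compare the two models without interference in which $\Sigma_x$ equals $\frac\kappa2e_1e_1^T$ and $\frac\kappa2(1+c_0/\sqrt J)e_1e_1^T$. Their Kullback–Leibler divergence is at most $c_0^2$, so the two-point bound applies for small $c_0$. From now on, assume $a\le\sqrt n$.

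*Step 1: two families of models.* Let $\epsilon\in(0,1]$ and $\beta>0$ be chosen below, and put $\varsigma^2=\kappa/2$. For $i\in\{1,2\}$, let $B^{(i)}$ be the $r\times r$ upper bidiagonal matrix whose diagonal and superdiagonal entries are one, except that its $(r,r)$ entry is $i$. Put

$$B=\sqrt\beta\,B^{(i)}/3,\qquad g=\sqrt{\epsilon\beta}\,e_1/3,$$

so that $\|B\|^2\le\beta$. Draw an $n'\times r$ standard Gaussian matrix $\Lambda$ once. Given $\Lambda$, let the observations be independent copies of

$$\mathbf Y=H\big(\varsigma u,\ \nu_2/\sqrt n,\ \nu_3/\sqrt n\big)^T+H_\perp(\Lambda z+\nu),\qquad z=gu+B^Tf .$$

The scalars $u,\nu_2,\nu_3$ and the vectors $f,\nu$ are independent and standard Gaussian.

The regression of $u$ on $z$ has coefficient $\theta=(gg^T+B^TB)^{-1}g$, with $|\theta|^2\lesssim\epsilon/\beta$. Its residual variance is

$$v_i=\frac1{1+|B^{-T}g|^2}=\frac1{1+\epsilon(r-1+i^{-2})}.$$

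Thus $\operatorname{cov}(\mathbf Y\mid\Lambda)=H\Sigma H^T+\Omega+I$, where

$$\Sigma=(\varsigma^2v_i-1/n)e_1e_1^T,\qquad\Omega=\tilde H\operatorname{cov}(z)\tilde H^T,\qquad\tilde H=\varsigma He_1\theta^T+H_\perp\Lambda .$$

For large $n$ we have $\Sigma\succeq0$. The two values of $\operatorname{tr}\Sigma$ do not depend on $\Lambda$, and they differ by at least $3\varsigma^2\epsilon/\{4(r+1)^2\}$.

The matrix $\Omega$ has rank at most $r$. An eigenvalue $\lambda$ with unit eigenvector $o$ is realized by a source with covariance $(\lambda/n)e_1e_1^T$ whose lead field satisfies (A2) and has first column $\sqrt n\,o$. So each of these laws comes from a model (1.1).

For large $n$, with probability at least $7/8$, the singular values of $\Lambda$ lie in $[\sqrt n/2,2\sqrt n]$. On this event the total power is at most $\varsigma^2+4(r+1)\beta$. Also, the matrix

$$W=H/n-\varsigma H_\perp\Lambda(\Lambda^T\Lambda)^{-1}\theta e_1^T$$

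satisfies $W^TH=I_3$, $W^T\tilde H=0$ and $\|W\|^2\le1/n+c_2\epsilon/(n\beta)$, where $c_2=c_2(r,\kappa)$. Set

$$\beta=2c_2a\epsilon/n,\qquad\eta=\beta\sqrt{nJ}=2c_2a\epsilon\sqrt{J/n}.$$

Then $\|W\|^2\le1/a$. Since $W^T(I-P_\Omega)H=I_3$, we get $a_x\ge a$. Step 4 will ensure $\eta\le1$, so the total power is at most $\kappa$ when $n_0$ is large. Each random model therefore belongs to $\mathcal P(r,a,\kappa)$ with probability at least $7/8$.

*Step 2: successive reduction.* Discard $\nu_2$ and $\nu_3$, which carry no information. The remaining data are the vector $\mathbf u\in\mathbb R^J$ of values of $u$ and the matrix $X=\mathbb YH_\perp$. Rotate the time axis so that $\mathbf u$ becomes $|\mathbf u|e_1$. Given $\mathbf u$, and averaged over $\Lambda$, the rotated $X$ has law $\mu_{J,n'}(g_1,B_1)$ with $g_1=|\mathbf u|g$ and $B_1=B$.

Apply the operation of Lemma 9(ii) $2r-1$ times. This transforms the data, invertibly and in the same way for both $i$, into $\mathbf u$, vectors $y_1,\dots,y_{2r-1}$ and a remaining matrix. Call their joint law $\mathbb P_i$.

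Define $\mathbb Q_i$ by replacing, successively for $k=1,\dots,2r$, the conditional law $\mu_{m_k,d_k}(g_k,B_k)$ of the $k$-th matrix by $\mu^0_{m_k,d_k}(g_k,B_k)$. The parameters evolve as in Lemma 9(ii). In particular $\|B_k\|^2\le\beta$ and $m_kd_k\le nJ$. Also $d_k\le n$ for odd $k$, and $d_k\le J$ for even $k$. Under $\mathbb Q_i$,

$$\mathbb E|g_1|^2\le J\epsilon\beta,\qquad\mathbb E|g_{k+1}|^2\le d_k\beta\min\{1,\mathbb E|g_k|^2\}.$$

Hence $d_k\beta\,\mathbb E|g_k|^2\le\eta^2$ for every $k$. Summing Lemma 9(i) over the $2r$ replacements gives the first bound below, and iterating the recursion gives the second:

$$\mathrm{TV}(\mathbb P_i,\mathbb Q_i)\lesssim\eta,\qquad\sqrt J\,\mathbb E|g_{2r}|^2\le\min\{\sqrt n\,\eta^{2r-1},\ \sqrt J\,\epsilon\,\eta^{2r}\}. \tag{5.12}$$

*Step 3: the first $2r-1$ stages do not depend on $i$.* Regard $g_k$ and $B_k$ as functions of $\mathbf u,y_1,\dots,y_{k-1}$. Let $\mathcal E_j$ be the span of the first $j$ coordinate vectors of $\mathbb R^r$. Let $\mathcal D_j$ be the set of matrices of the block form $\operatorname{diag}(*,I_{r-j})$ that do not depend on $i$. We claim that for $j\le r$:

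- $g_1,\dots,g_{2j-1}$ lie in $\mathcal E_j$ and do not depend on $i$;
- $B_{2j-1}\in\mathcal D_jB\mathcal D_j$.

This is clear for $j=1$. Suppose it holds for some $j<r$. The matrix $B$ maps $\mathcal E_j$ into $\mathcal E_j$, and $B^T$ maps $\mathcal E_j$ into $\mathcal E_{j+1}$. Neither restriction involves the $(r,r)$ entry. One update therefore gives $g_{2j}\in\mathcal E_j$, free of $i$, and $B_{2j}\in\mathcal D_jB^T\mathcal D_j$. The next gives $g_{2j+1}\in\mathcal E_{j+1}$, free of $i$, and $B_{2j+1}\in\mathcal D_jB\mathcal D_j$. Since $\mathcal D_j\subset\mathcal D_{j+1}$, the claim follows.

By Lemma 9(ii), $(\mathbf u,y_1,\dots,y_{2r-1})$ therefore has the same law under $\mathbb Q_1$ and $\mathbb Q_2$.

*Step 4: choice of $\epsilon$.* Let $\phi'$ and $\phi''$ be the second and third terms of (1.2). As $a\le\sqrt n$, we have $\phi_r\le3\max(\phi',\phi'')$. Take

$$\epsilon=c_0\min\{1,\ \max(\phi',\phi'')/\sqrt J\}.$$

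If $\phi'\ge\phi''$, then $\eta\le2c_2c_0(a/\sqrt n)^{1/(2r+1)}$ and $\sqrt J\epsilon\eta^{2r}\le c_0(2c_2c_0)^{2r}$. Otherwise $\eta\le2c_2c_0n^{-1/(4r-2)}$ and $\sqrt n\,\eta^{2r-1}\le(2c_2c_0)^{2r-1}$. In either case, $\eta$ and both bounds in (5.12) tend to zero with $c_0$, uniformly in $n$, $J$ and $a$.

By Markov's inequality and Lemma 9(iii), each $\mathbb Q_i$ is then close to the law in which the remaining matrix is replaced by independent standard Gaussian noise. By Step 3, that law is the same for both $i$. So $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le1/4$ for a small $c_0=c_0(r,\kappa)$.

Under one of the two mixtures, any estimator must therefore miss $\operatorname{tr}\Sigma$ by at least half the gap found in Step 1, with probability at least $3/8$. Models outside $\mathcal P(r,a,\kappa)$ account for at most $1/8$ of this probability. The theorem follows. ∎

**Proof of Corollary 6.** Throughout $\mathcal P(r,a,\kappa)$,

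$$\mathbb E\big(\|M\|_F^2+\|D\|_F^2/n\big)\le\kappa J,\qquad\mathbb E\|M^TM/J-\Sigma_x\|_F^2\le2\kappa^2/J,\qquad\mathbb E\|P_DM\|_F^2\le r\kappa .$$

So (A6) holds with probability at least $1-\delta$, with a constant depending on $(r,\kappa,\delta)$. For the upper bound, use Theorem 3 with $s=r$ when $\phi_r\le\sqrt J$, and the zero estimator otherwise. If $J/\phi_r^2\to\infty$, letting $\delta$ decrease slowly gives uniform consistency. Theorem 5 gives the lower bound and the necessity of this condition. The inequality $|\operatorname{tr}Q|\le3\|Q\|$ for $3\times3$ matrices transfers the upper bound to the power and the lower bound to the covariance. ∎
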